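# A SHORT CONVERGENCE PROOF FOR THE SCALED CONJUGATE GRADIENT METHOD WITH MOVING ASYMPTOTES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Zhou, Ni and Zeng for their scaled conjugate gradient method with moving asymptotes. The hypotheses are theirs: the objective is bounded below and has a Lipschitz gradient near the initial level set, the steps satisfy the Wolfe conditions, and the eigenvalues of the scaling matrices lie in a fixed compact interval of positive numbers. So is the conclusion: either some gradient vanishes or $\liminf\|g_k\|=0$. We normalize each search direction to have slope $-1$. If the gradients stayed away from zero, the normalized directions would be bounded, and this is incompatible with the line search. The Zoutendijk condition, the linear growth estimate and the harmonic series of the usual argument are not needed.

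*2020 Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C30.

*Key words and phrases.* Conjugate gradient, Dai–Yuan method, scaling, Wolfe conditions, global convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A line search method for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

produces points $x_{k+1}=x_k+\alpha_kd_k$ from directions $d_k$ and step sizes $\alpha_k>0$. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The Wolfe conditions [6] on the step size are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

where $0<\delta<\sigma<1$. Their strong form replaces (3) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$. This implies (3), so it needs no separate treatment.

Dai and Yuan [1] introduced the conjugate gradient directions

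$$d_0=-g_0,\qquad d_k=-g_k+\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}\,d_{k-1}, \tag{4}$$

and proved global convergence under (2) and (3) when $f$ is bounded below and has a Lipschitz gradient. Zhou, Ni and Zeng [8] scaled these directions by a diagonal matrix that changes at every iteration. The matrix comes from Svanberg's method of moving asymptotes [4], in the form given by Wang and Ni [5]. The resulting algorithm is called SMCGMA, and the main theorem of [8] (Theorem 3.5 there) is its global convergence.

The proofs in [1] and [8] follow the same plan. After showing that every $d_k$ is a descent direction, one completes a square to obtain

$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le\frac{\|d_{k-1}\|^2}{(g_{k-1}^Td_{k-1})^2}+\frac{c}{\|g_k\|^2}. \tag{5}$$

If the gradients are bounded away from zero, the left side grows at most linearly in $k$. Comparison with the harmonic series then contradicts a separate result, the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ of [6, 9].

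Later work has kept this plan. Sato [3] carried it over to Riemannian manifolds. Lucambio Pérez and Prudente [2, Lemma 4.2 and Theorem 4.3], working in vector optimization, bounded the cross term in $\|d_k\|^2$ through the decrease of the objective and absorbed it into a convergent product. That device is the closest precedent we know for the argument below. Their recursion still has an additive term, however, so they also finish with linear growth and the Zoutendijk condition, and the hypotheses of their Theorem 4.3 imply sufficient descent. For a modified Polak–Ribière–Polyak method, Zhang, Zhou and Li [7] used a different strategy, which we adopt: show that the directions are bounded if the gradients stay away from zero.

In this paper we prove the theorem of [8], under its original assumptions A1 and A2 of Section 3, without (5) and without the Zoutendijk condition. Normalize $d_k$ to a vector $u_k$ with $g_k^Tu_k=-1$. The correction that turns $u_{k-1}$ into $u_k$ carries the factor $y_{k-1}^Tu_{k-1}$. The Lipschitz condition bounds this factor by $\|u_{k-1}\|^2$ times a summable sequence, so the recursion for $\|u_k\|^2$ has no additive term. The normalization is a vector form of the identity $\beta_k=g_k^Td_k/g_{k-1}^Td_{k-1}$ of [1], where $\beta_k$ is the coefficient in (4). What appears to be new is the purely multiplicative recursion, which ends the proof at once.

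## 2. The algorithm

In SMCGMA, a moving asymptotes subproblem with trust region radii supplies a diagonal matrix $\Lambda_k$. Its entries are confined to a fixed interval $[m,M]$ with $0<m<1<M$; see [8, (12) and Step 3]. The subproblem and the radii influence the iterates only through $\Lambda_k$. We may therefore allow any symmetric matrices whose eigenvalues lie in $[m,M]$. Then

$$z^T\Lambda_kz\ge m\|z\|^2,\qquad\|\Lambda_kz\|\le M\|z\|\qquad(z\in\mathbb R^n). \tag{6}$$

For $k\ge1$ the method forms the candidate direction

$$\hat d_k=-\Lambda_kg_k+\frac{g_k^T\Lambda_kg_k}{d_{k-1}^Ty_{k-1}}\,d_{k-1} \tag{7}$$

and accepts it when

$$g_k^T\Lambda_k\hat d_k\ge\frac{g_k^T\Lambda_kg_k}{\|g_k\|^2}\,g_k^T\hat d_k. \tag{8}$$

These are formulas (13) and (14) of [8].

**Algorithm 2.1**

**Step 1** *Initialization.* Fix $x_0\in\mathbb R^n$, $0<\delta<\sigma<1$ and $0<m<1<M$. Put $\Lambda_0=I$ and $k=0$.

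**Step 2** *Termination.* Stop if $g_k=0$.

**Step 3** *Direction.* If $k\ge1$, select a symmetric $\Lambda_k$ with eigenvalues in $[m,M]$. Take $d_k=\hat d_k$ if $k\ge1$ and (8) holds. In every other case take $d_k=-\Lambda_kg_k$.

**Step 4** *Line search.* Choose $\alpha_k>0$ satisfying (2) and (3).

**Step 5** *Update.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

Every run of SMCGMA, with either form of the Wolfe conditions, is a run of Algorithm 2.1. As is usual in a convergence statement, the stopping tolerance is taken to be zero. The Dai–Yuan method (4) is also included: for $\Lambda_k=I$, the test (8) holds with equality.

## 3. Convergence analysis

Define

$$v_k=-\frac{\Lambda_kg_k}{g_k^T\Lambda_kg_k},\qquad u_k=\frac{d_k}{|g_k^Td_k|},\qquad\tau_k=y_k^Tu_k.$$

Note that $g_k^Tv_k=-1$. The following lemma rewrites Step 3 in this notation and shows at the same time that the denominators do not vanish.

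**Lemma 3.1.** *At each iteration of Algorithm 2.1 with $g_k\ne0$, we have $g_k^Td_k<0$ and $\tau_k\ge1-\sigma$. Moreover, either $u_k=v_k$, or $k\ge1$ and*

$$u_k=u_{k-1}+\tau_{k-1}v_k,\qquad v_k^Tu_k\le\frac1{\|g_k\|^2}. \tag{9}$$

*Proof.* We use induction on $k$. Once $g_k^Td_k<0$ is known, we have $g_k^Tu_k=-1$, and (3) gives $\tau_k=g_{k+1}^Tu_k+1\ge1-\sigma$.

If $d_k=-\Lambda_kg_k$, as is the case for $k=0$, then $g_k^Td_k<0$ and $u_k=v_k$.

Otherwise $d_k=\hat d_k$. Since $\tau_{k-1}>0$, formula (7) reads

$$d_k=\frac{g_k^T\Lambda_kg_k}{\tau_{k-1}}\,\bigl(u_{k-1}+\tau_{k-1}v_k\bigr),$$

with a positive factor in front. The vector in parentheses has slope

$$g_k^T(u_{k-1}+\tau_{k-1}v_k)=(g_k-y_{k-1})^Tu_{k-1}=g_{k-1}^Tu_{k-1}=-1.$$

Hence $g_k^Td_k<0$, and this vector is $u_k$. The test (8) is unchanged when $\hat d_k$ is replaced by its positive multiple $u_k$. Dividing it by $-g_k^T\Lambda_kg_k$ gives the inequality in (9). ∎

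The hypotheses on $f$ are those of [8].

**Assumptions.**

**A1** On a neighbourhood $\mathcal N$ of $\mathcal L=\{x:f(x)\le f(x_0)\}$, the function $f$ is continuously differentiable and bounded below.

**A2** For some $L>0$, we have $\|g(x)-g(x')\|\le L\|x-x'\|$ whenever $x,x'\in\mathcal N$.

**Theorem 3.2** (Zhou, Ni and Zeng [8, Theorem 3.5]). *Under A1 and A2, every run of Algorithm 2.1, and in particular of SMCGMA, either reaches a point with $g_k=0$ or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* If not, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Put $t_k=\alpha_k|g_k^Td_k|$, so that $x_{k+1}-x_k=t_ku_k$. Condition (2) says that $\delta t_k\le f(x_k)-f(x_{k+1})$. Thus the iterates stay in $\mathcal L$, and $\sum_kt_k<\infty$ by A1. By Lemma 3.1 and A2,

$$1-\sigma\le\tau_k=y_k^Tu_k\le Lt_k\|u_k\|^2. \tag{10}$$

Since $t_k\to0$, we have a contradiction as soon as $\{u_k\}$ is shown to be bounded.

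If $u_k=v_k$, then $\|u_k\|\le M/(m\varepsilon)$ by (6). Otherwise (9) holds. Expanding $\|u_{k-1}\|^2=\|u_k-\tau_{k-1}v_k\|^2$, dropping the term $\tau_{k-1}^2\|v_k\|^2$, and using (9) and (10), we get

$$\|u_k\|^2\le\|u_{k-1}\|^2+2\tau_{k-1}v_k^Tu_k\le\Bigl(1+\frac{2L}{\varepsilon^2}\,t_{k-1}\Bigr)\|u_{k-1}\|^2. \tag{11}$$

As $1+s\le e^s$, induction gives

$$\|u_k\|^2\le\frac{M^2}{m^2\varepsilon^2}\exp\Bigl(\frac{2L}{\varepsilon^2}\sum_{j<k}t_j\Bigr). \tag{12}$$

The right side is bounded because $\sum_jt_j<\infty$. ∎

The proof is now complete. We add that its inequalities also give an explicit iteration bound.

**Remark 3.3.** Assume A1 and A2, put $D=f(x_0)-\inf_{\mathcal L}f$, and suppose that $\|g_k\|\ge\varepsilon>0$ for $0\le k<N$. Then

$$N\le\frac{M^2}{2m^2(1-\sigma)}\Bigl[\exp\Bigl(\frac{2LD}{\delta\varepsilon^2}\Bigr)-1\Bigr].$$

To see this, let $E_k$ denote the exponential in (12). The derivations of (10) and (12) apply for $k<N$, and $E_{k+1}-E_k\ge2L\varepsilon^{-2}t_kE_k$. Therefore

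$$1-\sigma\le\frac{M^2}{2m^2}\,(E_{k+1}-E_k).$$

Now sum over $k<N$, using $E_0=1$ and $\sum_{j<N}t_j\le D/\delta$. We do not claim that the bound is sharp.

## 4. Conclusions

We have proved the convergence theorem of [8] under its original hypotheses, using no result from the literature. Since the algorithm is unchanged, we refer to [8] for its numerical behaviour.

The saving comes from the treatment of $\tau_{k-1}$. The usual proof in effect maximizes over this number by completing a square. That leaves the additive term in (5), and the resulting growth must then be played off against the Zoutendijk condition. We instead bound $\tau_{k-1}$ by (10), the elementary inequality from which the Zoutendijk condition is itself derived. Its upper half keeps the normalized directions bounded, and its lower half supplies the contradiction. With $\Lambda_k=I$, the same lines prove the theorem of Dai and Yuan [1].
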